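\documentclass[10pt,twocolumn,letterpaper]{IEEEtran}
\usepackage{amssymb,amsmath,amsthm,cite}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb E\,}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\ii}{\mathrm i}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\musc}{\mu_{\mathrm{sc}}}
\newcommand{\bA}{\boldsymbol A}
\newcommand{\bB}{\boldsymbol B}
\newcommand{\bG}{\boldsymbol G}
\newcommand{\bK}{\boldsymbol K}
\newcommand{\bP}{\boldsymbol P}
\newcommand{\bR}{\boldsymbol R}
\newcommand{\bX}{\boldsymbol X}
\newcommand{\bD}{\boldsymbol\Delta}
\newcommand{\be}{\boldsymbol e}
\newcommand{\bs}{\boldsymbol s}
\newcommand{\bt}{\boldsymbol t}
\newcommand{\bu}{\boldsymbol u}
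\newcommand{\bv}{\boldsymbol v}
\newcommand{\bo}{\boldsymbol\omega}
\newcommand{\bxi}{\boldsymbol\xi}

\begin{document}

\title{Eigenvectors of Deformed Wigner Matrices\\
via Two Integrations by Parts}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $\bB=\bA+\theta\bu\bu^*$, where $\bA$ is a real $N\times N$
Wigner matrix and $\bu$ is a uniformly random unit vector. Haddadi
and Amini found that the mean squared overlap of $\bu$ with an
eigenvector of $\bB$ of eigenvalue $x$, multiplied by $N$, tends to
$1/(1-\theta x+\theta^2)$. We prove this inverse law by integrating
by parts once in $\bu$ and once in $\bA$. Both operations produce
the same unknown term, and eliminating it leaves the law. No paths
are counted and no Stieltjes transform is inverted. The averaged
form of the law is obtained without any result of random matrix
theory, not even the semicircle law. With a standard upper bound on
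the resolvent, the same identity gives the law for a single bulk
eigenvector, where earlier proofs either assumed smoothness in $x$
or averaged over many eigenvectors.
\end{abstract}

\begin{IEEEkeywords}
Wigner matrix, rank-one deformation, eigenvector overlap,
divergence theorem, Stein's lemma.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{S}{uppose} that a unit vector $\bu$ is observed
through the matrix $\bB=\bA+\theta\bu\bu^*$, where the noise $\bA$
is a Wigner matrix and $\theta>0$ is the strength of the signal.
How is the energy of $\bu$ shared among the eigenvectors of $\bB$?
Write
\begin{equation}
\bA=\sum_{j=1}^N d_j\bo_j\bo_j^*,\qquad
\bB=\sum_{j=1}^N\lambda_j\bv_j\bv_j^*,
\end{equation}
with orthonormal eigenvectors and decreasing eigenvalues. The share
of $\bv_j$ is
\begin{equation}
w_j:=\langle\bv_j,\bu\rangle^2 .
\end{equation}

The spectra of both matrices follow the semicircle law on $[-2,2]$
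\cite{Wigner,Anderson}. When $\theta>1$, the top eigenvalue moves to
$\rho_\theta:=\theta+1/\theta$ and $w_1$ tends to $1-\theta^{-2}$
\cite{Feral,Benaych}. In the bulk the shares are of order $1/N$.
Haddadi and Amini \cite[Theorem 4]{HA} found their profile: at
eigenvalue $x$, the mean of $Nw_j$ tends to
\begin{equation}\label{law}
p(x;\theta):=\frac1{q(x)},\qquad q(x):=1-\theta x+\theta^2 .
\end{equation}

Existing derivations first compute the limiting distribution of the
energy, and then observe that it is the semicircle density divided
by a linear function. We obtain the linear function directly. A
small rotation of $\bu$ changes $\bB$ in the same way as a small
translation of $\bA$. An integration by parts in $\bu$ and one in
$\bA$ therefore contain the same derivative, which can be eliminated
without being evaluated. For a matrix function $\bP$ of $\bB$, what
remains is
\begin{equation}\label{idea}
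\E\bu^*q(\bB)\bP\bu\approx\frac1N\,\E\Tr\bP .
\end{equation}
For $\bP=\bv_j\bv_j^*$ this reads $\E q(\lambda_j)w_j\approx1/N$,
which is \eqref{law}. Lemma \ref{lem:main} is the precise form of
\eqref{idea}.

Section \ref{sec:prior} fixes the model and reviews earlier proofs.
Section \ref{sec:main} states the results, and the appendices prove
them. Appendix \ref{app:a} alone replaces the proof of the inverse
law in \cite{HA}.

\section{Prior Art}\label{sec:prior}

We work in the model of \cite{HA}:
\begin{equation}\label{model}
\bB=\bA+\theta\bu\bu^*,\qquad \bA=N^{-1/2}\,\boldsymbol W .
\end{equation}
Here $\theta>0$ is fixed, $\bu$ is uniform on $\mathbb S^{N-1}$ and
independent of $\boldsymbol W$, and the real symmetric matrix
$\boldsymbol W$ satisfies:
\\ (i) the entries $W_{ab}$, $a\leqslant b$, are independent;
\\ (ii) each entry has a symmetric distribution;
\\ (iii) $\E W_{ab}^2=1$ for $a\neq b$;
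\\ (iv) for each $k$, $\E|W_{ab}|^k$ is bounded uniformly in $a,b,N$.

Condition (iv) follows from the sub-Gaussian assumption of
\cite{HA}. By Wigner's theorem, the empirical distribution of the
$d_j$ and its moments converge, in mean and in probability, to those
of the semicircle law $\musc$, whose density is
$\frac1{2\pi}\sqrt{4-x^2}$. The empirical distribution of the
$\lambda_j$ has the same limit, by the interlacing
\begin{equation}\label{interlace}
\lambda_1\geqslant d_1\geqslant\lambda_2\geqslant d_2\geqslant
\cdots\geqslant\lambda_N\geqslant d_N .
\end{equation}

The proof in \cite{HA} assumes that the conditional mean of $Nw_j$
given $\lambda_j=x$ has a power series in $x$ and $\theta$. It
expresses $\bu^*\bB^k\bu$ through lattice paths, derives a
recurrence from their generating function, and identifies the
coefficients of the series as Chebyshev polynomials.

The shortest earlier proof we know is the resolvent one; see Noiry
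\cite{Noiry}, and \cite{Allez} for related overlap formulas. One
shows that $\bu^*(\bA-z)^{-1}\bu$ tends to the Stieltjes transform
$m(z)$ of $\musc$, deduces that $\bu^*(\bB-z)^{-1}\bu$ tends to
$m/(1+\theta m)$, inverts this transform, and divides by the
semicircle density. A local law makes the argument work on shrinking
windows.

\begin{theorem}\label{th:noiry}
\cite[Theorem 2]{Noiry} Let the entries of $\boldsymbol W$ be i.i.d.\
up to symmetry, with mean $0$, variance $1$ and all moments finite.
Let $x\in(-2,2)$ and $N^{-1/2+\delta}\ll\varepsilon_N\ll1$ for some
$\delta>0$. Then the average of $Nw_j$ over the indices with
$|\lambda_j-x|\leqslant\varepsilon_N$ tends to $p(x;\theta)$ in
probability.
\end{theorem}

This method does not reach a single eigenvector, because the
resolvent remains random at the scale of the eigenvalue spacing.
Single bulk eigenvectors are usually treated by combining a local
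law, the eigenvector moment flow, and a comparison argument that
removes an added Gaussian component \cite{BY,Benigni,MY}. We have
not found that program carried out for \eqref{model}. Of its three
ingredients we need only the first, in the following weak form, and
only for Theorem \ref{th:main}(b). The result goes back to
\cite{KYiso}.

\begin{theorem}\label{th:iso}
\cite[Theorem 1.9]{HKR} Assume (i)--(iv) and fix $\tau,\delta,L>0$.
For all large $N$, all deterministic unit vectors $\bs,\bt$, and all
$z$ with $|z|\leqslant1/\tau$ and $\im z\geqslant N^{-1+\tau}$,
\begin{equation*}
\mathbb P\big\{|\bs^*(\bA-z)^{-1}\bt-m(z)\,\bs^*\bt|>\delta\big\}
\leqslant N^{-L}.
\end{equation*}
\end{theorem}

Our tools are also known. Integration by parts in the entries is
Stein's lemma \cite{Stein}, applied to non-Gaussian matrices in
\cite{KKP}. It gives a short proof of the Ledoit--P\'ech\'e overlap
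formula for covariance matrices in \cite{BGshort}, and loop
equations of this type are used at the scale of the spacing in
\cite{BH}. For Gaussian noise, the law of $\bu$ given $\bB$ is the
Gibbs measure of the spherical spin glass \cite{KTJ}, and
\eqref{idea} is equipartition of energy for that measure. Selecting
one eigenvalue with a smoothed counting function is a device of
\cite{KYvec,LLM}. What we add is the cancellation between the two
integrations by parts, and the observation that the randomness of
$\bu$ makes a level repulsion estimate unnecessary.

\section{Main Results}\label{sec:main}

The theorem of \cite{HA} states that
$N\E\langle\bv(x),\bu\rangle^2\to p(x;\theta)$, where $\bv(x)$ is
the eigenvector with eigenvalue $x$. A given $x$ is usually not an
eigenvalue, so $\bv(x)$ has to be selected either by the position of
its eigenvalue or by its index. We prove the law in both senses,
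below, at and above the phase transition.

\begin{theorem}\label{th:main}
Consider \eqref{model} under (i)--(iv), with any $\theta>0$.

(a) For every $f\in C_c^\infty(\mathbb R\setminus\{\rho_\theta\})$,
\begin{equation}\label{weak}
\frac1N\sum_{j=1}^N\E f(\lambda_j)\big(Nw_j-p(\lambda_j;\theta)\big)
=\mathcal O(N^{-1/2}).
\end{equation}
Consequently, if $J$ is an independent uniform index and
$x\in[-2,2]\setminus\{\rho_\theta\}$, then
\begin{equation}\label{window}
\lim_{\varepsilon\downarrow0}\lim_{N\to\infty}
N\,\E\big\{w_J\,\big|\,|\lambda_J-x|\leqslant\varepsilon\big\}
=p(x;\theta).
\end{equation}

(b) Let $x\in(-2,2)$, and let $i=i(N)$ be any deterministic indices
with $i/N\to\musc([x,2])$, so that $\lambda_i\to x$ in probability.
Then
\begin{equation}\label{single}
\lim_{N\to\infty}N\,\E\langle\bv_i,\bu\rangle^2
=\frac1{\theta\,(\theta+\frac1\theta-x)} .
\end{equation}
\end{theorem}

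\begin{proof}
See Appendix \ref{app:a} for (a) and Appendix \ref{app:b} for (b).
\end{proof}

\begin{remark}
If one assumes, as in \cite{HA}, that $\E\{Nw_j\,|\,\lambda_j=x\}$
is given by a smooth function of $x$, then \eqref{weak} identifies
that function as $p(x;\theta)$. Part (a) thus contains what the
argument of \cite{HA} establishes. Part (b) is the pointwise
statement with no such assumption and no averaging.
\end{remark}

\begin{remark}
Conditioning on the exact event $\lambda_j=x$ would make the law
false under (i)--(iv). Let the $W_{ab}$ be random signs and let
$j\geqslant3$. The event $\lambda_j=0$ has positive probability,
since it occurs when all signs are $+1$. Suppose that $\bB\bv=0$ and
$\langle\bv,\bu\rangle\neq0$. Then $\bu$ lies in the range of $\bA$,
which has probability zero if $\bA$ is singular. If $\bA$ is
invertible, then $\theta\bu^*\bA^{-1}\bu=-1$, which has probability
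zero because $\bA$ is not scalar. Hence
$\E\{Nw_j\,|\,\lambda_j=0\}=0$ for every $N\geqslant j$.
\end{remark}

The behavior at the pole and the energy estimate of
\cite[Theorem 6]{HA} follow from part (a).

\begin{corollary}\label{cor:sum}
The measure $\nu_N:=\sum_jw_j\delta_{\lambda_j}$ converges weakly,
in probability, to
\begin{equation*}
\nu:=p(\cdot\,;\theta)\,\musc+(1-\theta^{-2})_+\,\delta_{\rho_\theta}.
\end{equation*}
If $0<c<1$ and $\musc([x_c,2])=c$, then $\sum_{j\leqslant cN}w_j$
tends in probability to $\nu([x_c,\infty))$. This limit is at least
$c$ and is nondecreasing in $\theta$.
\end{corollary}

\begin{proof}
See Appendix \ref{app:sum}.
\end{proof}

\begin{remark}
For $\theta\geqslant1$ it follows that \eqref{window} also holds at
$x=\rho_\theta$, with both sides infinite. For $\theta>1$ the mass
of the atom has to be added to the limit stated in
\cite[Theorem 6]{HA}.
\end{remark}

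\appendices

\section{Proof of Theorem \ref{th:main}(a)}\label{app:a}

Let $\partial_{ab}$ be the derivative with respect to $\bB$ in the
direction $\bD_{ab}:=\be_a\be_b^*+\be_b\be_a^*$, with $\bu$ held
fixed. Constants $C$ and implied constants never depend on $N$.

\begin{lemma}\label{lem:main}
Let $\bP=\bP(\bB)$ be a smooth function with values in the real
symmetric matrices, bounded together with its first three
derivatives, and put
\begin{equation*}
\bX:=\bP\bu-(\bu^*\bP\bu)\,\bu .
\end{equation*}
Let $M$ be the largest value of $|\partial_{ab}^kX_a|$, over all
$a,b$ and $k=1,2,3$, as the single entry $A_{ab}=A_{ba}$ moves from
its actual value to $0$. Then
\begin{multline}\label{key}
N\,\E\bu^*\big(q(\bB)+\theta\,\bu^*\!\bA\bu\big)\bP\bu\\
=\E\Tr\bP+\mathcal O\big(\sqrt{N\,\E M^2}\,\big),
\end{multline}
with an implied constant that does not depend on $\bP$.
\end{lemma}

\begin{proof}
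We compute the mean of $D:=\sum_{a,b}u_b\,\partial_{ab}X_a$ in two
ways.

\emph{Integration by parts in $\bu$.} For fixed $\bA$, the field
$\bX$ is tangent to the sphere. If $\bP$ were constant, its
divergence on the sphere would be $\Tr\bP-N\bu^*\bP\bu$. But moving
$\bu$ in a direction $\bxi$ also moves $\bB$ in the direction
$\theta\sum_{a,b}\xi_au_b\bD_{ab}$. This adds
\begin{equation*}
\theta\sum_{\bxi}\sum_{a,b}\xi_au_b\,
\langle\bxi,\partial_{ab}\bX\rangle=\theta D
\end{equation*}
to the divergence, where $\bxi$ runs over an orthonormal basis of
$\bu^\perp$ and we used $\partial_{ab}\bX\perp\bu$. A divergence has
mean zero, so
\begin{equation}\label{ibpu}
N\,\E\bu^*\bP\bu=\E\Tr\bP+\theta\,\E D .
\end{equation}

\emph{Integration by parts in $\bA$.} We claim that
\begin{equation}\label{ibpA}
N\,\E\bu^*\!\bA\bX=\E D+\mathcal O\big(\sqrt{N\,\E M^2}\,\big).
\end{equation}
For the Gaussian orthogonal ensemble this is Stein's lemma, with no
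error. In general,
\begin{equation*}
N\bu^*\!\bA\bX-D=\sum_{a,b}u_b\,\big[NA_{ab}X_a-\partial_{ab}X_a\big].
\end{equation*}
Regard $X_a$ as a function $h$ of $s=A_{ab}$. For $a\neq b$, the
bracket is $Nsh(s)-h'(s)$, which by Taylor's formula equals
\begin{multline*}
Ns\,h(0)+(Ns^2-1)\,h'(0)+(\tfrac12Ns^3-s)\,h''(0)\\
+\mathcal O\big((Ns^4+s^2)M\big).
\end{multline*}
For $a=b$, it is
$Nsh(s)-2h'(s)=Ns\,h(0)+\mathcal O((Ns^2+1)M)$. By (i)--(iii), the
explicit terms vanish on averaging over $s$. By Cauchy--Schwarz,
(iv) and $\E u_b^2=1/N$, each remainder contributes
$\mathcal O(N^{-3/2})\sqrt{\E M^2}$ if $a\neq b$, and
$\mathcal O(N^{-1/2})\sqrt{\E M^2}$ if $a=b$. Summing gives
\eqref{ibpA}.

Now subtract $\theta$ times \eqref{ibpA} from \eqref{ibpu}. The term
$\E D$ cancels. Since $\bu^*\!\bA=\bu^*(\bB-\theta)$, we have
\begin{equation*}
\bu^*\bP\bu-\theta\,\bu^*\!\bA\bX
=\bu^*\big(q(\bB)+\theta\,\bu^*\!\bA\bu\big)\bP\bu ,
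\end{equation*}
and \eqref{key} follows.
\end{proof}

Take $\bP=g(\bB)$ with $g=f/q\in C_c^\infty(\mathbb R)$. Write
$g(\bB)=\int\hat g(t)e^{\ii t\bB}\dd t$. Duhamel's formula gives
$\|\partial_{ab}^ke^{\ii t\bB}\|\leqslant|2t|^k$, so $M\leqslant C$.
Also, by independence of the entries,
\begin{equation}\label{uAu}
\E(\bu^*\!\bA\bu)^2\leqslant\frac CN\,\E\sum_{a,b}u_a^2u_b^2=\frac CN .
\end{equation}
Dividing \eqref{key} by $N$ therefore gives
\begin{equation*}
\E\bu^*f(\bB)\bu=\frac1N\,\E\Tr g(\bB)+\mathcal O(N^{-1/2}),
\end{equation*}
which is \eqref{weak}.

By the semicircle law, the right side tends to $\int fp\dd\musc$.
For small $\varepsilon$, squeeze the indicator of
$[x-\varepsilon,x+\varepsilon]$ between two such functions $f$. This
shows that the inner limit in \eqref{window} is the $\musc$-average
of $p$ over that interval, which tends to $p(x;\theta)$. \qed

\section{Proof of Theorem \ref{th:main}(b)}\label{app:b}

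We apply Lemma \ref{lem:main} to a smooth version of $\bv_i\bv_i^*$.
Choose one scale slightly below the eigenvalue spacing and one
slightly above it:
\begin{equation*}
\eta:=N^{-1.05},\quad\eta_0:=N^{-0.95},\quad
\Gamma:=\eta_0/\eta=N^{0.1}.
\end{equation*}
Fix $\varepsilon>0$ with
$I:=[x-2\varepsilon,x+2\varepsilon]\subset(-2,2)$. For a matrix
$\boldsymbol Y$, let $|\boldsymbol Y|$ be the maximum of
$|\bs^*\boldsymbol Y\bt|$ over
$\bs,\bt\in\{\be_1,\dots,\be_N,\bu\}$. Theorem \ref{th:iso} is used
only through the following rough bounds.

\begin{lemma}\label{lem:bound}
There is an event $\Omega$, of probability $1-\mathcal O(N^{-L})$
for every $L$, on which $|\lambda_i-x|\leqslant\varepsilon$,
$\max_{a,b}|A_{ab}|\leqslant N^{-1/4}$, and
\begin{equation}\label{bound}
\big|(\bB+s\bD_{ab}-z)^{-1}\big|\leqslant C\eta_0/|\im z|
\end{equation}
for all $a,b$, all real $|s|\leqslant N^{-1/4}$, and all $z$ with
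$\re z\in I$ and $0<|\im z|\leqslant\eta_0$.
\end{lemma}

\begin{proof}
See Appendix \ref{app:bound}.
\end{proof}

In particular, on $\Omega$ every $j$ with $\lambda_j\in I$ satisfies
\begin{equation}\label{deloc}
w_j\leqslant\eta_0\im\bu^*(\bB-\lambda_j-\ii\eta_0)^{-1}\bu
\leqslant C\eta_0 .
\end{equation}

\subsection{A smooth projection}
Let $\phi$ be a smooth probability density supported in $(0,1)$,
with distribution function $\Phi$. Define
\begin{gather*}
\bK(y):=\frac1\eta\,\phi\Big(\frac{\bB-y}\eta\Big),\qquad
n(y):=\Tr\Phi\Big(\frac{\bB-y}\eta\Big),\\
\bP:=\int\phi\big(i-n(y)\big)\,\bK(y)\dd y .
\end{gather*}
We have $n(y)\leqslant i-1$ for $y\geqslant\lambda_i$, and
$n(y)\geqslant i$ for $y\leqslant\lambda_i-\eta$. Thus only
$y\in(\lambda_i-\eta,\lambda_i)$ contributes to $\bP$ and to its
derivatives. Since $\Tr\bK=-n'$, we have $\Tr\bP=1$. Hence
\begin{equation}\label{pi}
\bP=\sum_{j:\,|\lambda_j-\lambda_i|\leqslant\eta}\pi_j\bv_j\bv_j^*,
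\quad\pi_j\geqslant0,\quad\sum_j\pi_j=1 .
\end{equation}

The Helffer--Sj\"ostrand formula \cite{Davies} provides a function
$\chi$, depending only on $\phi$ and supported in
$[0,1]+\ii[-1,1]$, such that $|\chi(\zeta)|\leqslant C|\im\zeta|^4$
and
\begin{equation*}
\bK(y)=\int_{\mathbb C}\chi(\zeta)\,(\bB-y-\eta\zeta)^{-1}\dd^2\zeta .
\end{equation*}
A resolvent $\bG$ satisfies $\partial_{ab}\bG=-\bG\bD_{ab}\bG$, so
$|\partial_{ab}^k\bG|\leqslant2^kk!\,|\bG|^{k+1}$. On $\Omega$,
\eqref{bound} therefore gives
$|\partial_{ab}^k\bK(y)|\leqslant C\Gamma^{k+1}$ for
$0\leqslant k\leqslant3$ and every contributing $y$. Since
$\partial_{ab}n=2K_{ab}$, the chain rule yields
\begin{equation*}
|\partial_{ab}^k\bP|\leqslant C\eta\,\Gamma^{k+1},\qquad
0\leqslant k\leqslant3 .
\end{equation*}
This bound persists as $A_{ab}$ moves to $0$, because \eqref{bound}
still applies and $\lambda_i$ moves by at most $N^{-1/4}$. For an
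arbitrary symmetric matrix it holds with $1/\eta$ in place of
$\Gamma$, by $\|\bG\|\leqslant1/|\im z|$. Consequently
\begin{equation}\label{M}
\sqrt{N\,\E M^2}\leqslant C\sqrt N\,\eta\,\Gamma^4=CN^{-0.15}.
\end{equation}

\subsection{The law for the smooth projection}
By \eqref{key}, \eqref{pi} and \eqref{M},
\begin{equation*}
N\,\E\sum_j\pi_jw_j\big(q(\lambda_j)+\theta\,\bu^*\!\bA\bu\big)
\longrightarrow1 .
\end{equation*}
Here and below the complement of $\Omega$ contributes $o(1)$, by
Cauchy--Schwarz and $\E\|\bA\|^2\leqslant\E\Tr\bA^2\leqslant CN$. On
$\Omega$, all the $\lambda_j$ in \eqref{pi} lie in $I$. The term
with $\bu^*\!\bA\bu$ is then $\mathcal O(\sqrt N\eta_0)=o(1)$, by
\eqref{uAu} and \eqref{deloc}. As $\pi_jw_j\geqslant0$, every limit
point of $N\,\E\bu^*\bP\bu$ lies between $1/q(x-2\varepsilon)$ and
$1/q(x+2\varepsilon)$. Since $\varepsilon$ is arbitrary,
\begin{equation}\label{smooth}
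N\,\E\bu^*\bP\bu\longrightarrow p(x;\theta).
\end{equation}

\subsection{Removing the smoothing}
We show that eigenvalues which nearly collide carry little energy.
The equation $\bB\bv_l=\lambda_l\bv_l$ gives
\begin{equation}\label{eig}
\theta\,\langle\bo_k,\bu\rangle\langle\bu,\bv_l\rangle
=(\lambda_l-d_k)\,\langle\bo_k,\bv_l\rangle .
\end{equation}
Suppose that $j\neq i$ and $|\lambda_j-\lambda_i|\leqslant\eta$. By
\eqref{interlace}, $d_{i-1}$ or $d_i$ lies between $\lambda_j$ and
$\lambda_i$. So \eqref{eig} bounds both $w_i$ and $w_j$ by
$\eta^2/(\theta\kappa)^2$, where
\begin{equation*}
\kappa:=\min\big\{|\langle\bo_{i-1},\bu\rangle|,\,
|\langle\bo_i,\bu\rangle|\big\}.
\end{equation*}
With \eqref{deloc} and \eqref{pi}, this shows that on $\Omega$
\begin{equation*}
|\bu^*\bP\bu-w_i|\leqslant\sum_{j\neq i}\pi_j|w_j-w_i|
\leqslant C\min\{\eta_0,\eta^2/\kappa^2\}.
\end{equation*}
The $\bo_k$ are chosen as functions of $\bA$, so each
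$\langle\bo_k,\bu\rangle$ is distributed as a coordinate of $\bu$.
The density of $\kappa$ is therefore at most $C\sqrt N$, and
\begin{align*}
N\,\E\mathbf 1_\Omega|\bu^*\bP\bu-w_i|
&\leqslant CN^{3/2}\!\int_0^\infty\!\min\{\eta_0,\eta^2/t^2\}\dd t\\
&=2CN^{3/2}\eta\sqrt{\eta_0}=2CN^{-0.025}.
\end{align*}
Together with \eqref{smooth}, this proves \eqref{single}. \qed

\section{Proof of Corollary \ref{cor:sum}}\label{app:sum}

The probability measures $\E\nu_N$ are tight, since their second
moments $\E\|\bB\bu\|^2$ are bounded. By Theorem \ref{th:main}(a),
every limit point equals $p\,\musc$ away from $\rho_\theta$. The
remaining mass sits at $\rho_\theta$, and the classical integral
\begin{equation*}
\int p\dd\musc=\frac2\pi\int_0^\pi
\frac{\sin^2t\dd t}{1-2\theta\cos t+\theta^2}=\min\{1,\theta^{-2}\}
\end{equation*}
shows that $\E\nu_N\to\nu$.

For concentration we argue as in \cite{HA}. Given $\bA$, the form
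$\bu^*\!\bA^l\bu$ has mean $N^{-1}\Tr\bA^l$ and variance at most
$2N^{-2}\Tr\bA^{2l}$, so it tends in probability to the $l$th moment
of $\musc$. The $k$th moment $\bu^*\bB^k\bu$ of $\nu_N$ is a fixed
polynomial in these forms, and it tends to a constant of size at
most $(2+\theta)^k$. Thus $\nu_N$ has a deterministic limit in
probability, which must be $\nu$.

The limit of the sum follows because
$\lambda_{\lfloor cN\rfloor}\to x_c$ in probability and $\nu$ has no
atom at $x_c$. Since $p$ increases on $(-2,2)$ and
$\int p\dd\musc\leqslant1$, we have $\nu([-2,x_c])\leqslant1-c$.
Finally, the projection $\boldsymbol\Pi$ onto the first
$\lfloor cN\rfloor$ eigenvectors maximizes
$\Tr\boldsymbol\Pi\bA+\theta\,\bu^*\boldsymbol\Pi\bu$ among
projections of that rank, so $\bu^*\boldsymbol\Pi\bu$ is
nondecreasing in $\theta$. \qed

\section{Proof of Lemma \ref{lem:bound}}\label{app:bound}

Each assertion below holds with probability $1-\mathcal O(N^{-L})$
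for every $L$. The bound on the entries follows from (iv) and
Markov's inequality.

Put $\bR=(\bA-z)^{-1}$. By Theorem \ref{th:iso}, $N^{-1}\Tr\bR$ is
arbitrarily close to $m(z)$ at any fixed finite set of points in the
upper half-plane. By the continuity theorem for Stieltjes
transforms, the empirical distribution of the $d_j$ then lies in any
prescribed weak neighborhood of $\musc$. So $d_{i-1}$ and $d_i$ are
within $\varepsilon$ of $x$, and by \eqref{interlace} so is
$\lambda_i$.

Next let $z=y+\ii\eta_0$ with $y\in I$, where $\im m(z)$ is bounded
below. Apply Theorem \ref{th:iso} conditionally on $\bu$, with a
union bound over the pairs of vectors and over an $N^{-3}$-net of
$I$. As $\bR$ is $N^2$-Lipschitz in $y$, we get $|\bR|\leqslant C$
and $\im\bu^*\bR\bu\geqslant1/C$ for all $y\in I$. Hence
\begin{equation*}
\bG:=(\bB-z)^{-1}=\bR-\frac{\theta\,\bR\bu\bu^*\bR}
{1+\theta\,\bu^*\bR\bu}
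\end{equation*}
satisfies $|\bG|\leqslant C$. The resolvent $\bG_s$ of
$\bB+s\bD_{ab}$ equals $\bG-s\bG\bD_{ab}\bG_s$. Therefore
$|\bG_s|\leqslant C+2C|s|\,|\bG_s|$, and $|\bG_s|\leqslant2C$ for
large $N$.

It remains to lower the imaginary part. For $0<r\leqslant\eta_0$ and
real $t$,
\begin{equation*}
\Big|\frac1{t-\ii r}-\frac1{t-\ii\eta_0}\Big|
\leqslant\frac{\eta_0}r\,\im\frac1{t-\ii\eta_0}.
\end{equation*}
The spectral theorem and Cauchy--Schwarz turn this into
$|\bG_s(y+\ii r)|\leqslant(1+\eta_0/r)\,|\bG_s(y+\ii\eta_0)|$. This
is \eqref{bound} for $\im z>0$, and complex conjugation gives it for
$\im z<0$. \qed

\end{document}
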